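# Error Probability Versus Inactivations for Raptor Codes: A General Bound and the Sharp Constant for High-Rate Outer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many inactivations a $q$-ary Raptor code of large dimension $k$ needs in order to fail with probability at most $\varepsilon$ at overhead $\delta$ under maximum likelihood (ML) decoding. For every degree distribution, every inactivation strategy and every outer code of rate bounded away from zero, the mean number of inactivations plus $\delta$ is shown to be at least of order $\sqrt{k\ln(e/\varepsilon)}$, for $\varepsilon\ge e^{-k}$. The constant is determined when the outer rate tends to one and permanently inactive symbols are allowed. For fixed $q$, $\varepsilon\to0$, $\ln(1/\varepsilon)=k^{o(1)}$ and $\delta\ge\log_q(2/\varepsilon)$, the smallest mean number of inactivations is $(s_0-\delta)^++o(s_0)$, where $s_0=0.422\ldots\times\sqrt{k\ln(1/\varepsilon)}$.

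## I. Introduction

A fountain code [1] turns $k$ input symbols into a stream of output symbols, and a receiver attempts to decode after collecting $k+\delta$ of them. In an LT code [2], each output symbol combines a few randomly chosen input symbols. A Raptor code [3] places an outer code in front of the LT encoder.

Standardized Raptor codes are decoded by inactivation [4], [5]. The decoder resolves variables one at a time. When it gets stuck, it treats some variable as a formal unknown and continues. These inactive variables are found at the end from a dense linear system, so their number governs the complexity. The RaptorQ code also has *permanently inactive* symbols, which enter every output symbol through a separate sparse combination. A designer therefore wants a small overhead, a small failure probability and few inactivations at the same time.

In [6] the ML failure probability was upper bounded through the weight enumerator of the outer code. In [7] this analysis was extended to RaptorQ-like constructions and complemented by lower bounds. In [8] the number of inactivations under random inactivation was computed by a recursion, and degree distributions were optimized numerically to balance it against the failure probability. In [9] the variance of the ripple of an LT decoder was analyzed. The designs in [4] aim at about $\sqrt k$ inactivations. For low-density parity-check codes, inactivations were related in [10] to the Maxwell decoder of [11]. In [12] the rank of sparse random matrices was determined up to $o(k)$. These works evaluate or optimize particular codes and strategies. They do not determine which combinations of overhead, failure probability and inactivations are possible.

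In this paper that question is addressed for large $k$. Put
$$
s_0=\kappa\sqrt{2k\ln(1/\varepsilon)},\qquad \kappa=\max_{\tau>0}\frac{1-(1+\tau)e^{-\tau}}{\tau}=0.2984\ldots \tag{1}
$$
Theorem 1 shows that, for any outer rate bounded away from zero, a code with few inactivations and small overhead has an error floor. The floor remains even if the receiver uses an ML decoder of unlimited complexity. Theorem 2 shows that, when the outer rate tends to one and $\varepsilon\to0$ subexponentially, inactivations and overhead must add up to at least $(1-o(1))s_0$. Theorem 3 attains this value with permanently inactive symbols, in the range stated in the abstract. The lower bounds allow the decoder to choose its inactivations optimally and to decode the outer code for free.

Several tools are borrowed. The Poisson model comes from [13], [14]. Bounding fluctuations from below by a small change of measure is in the spirit of [15]. The Appendix uses exponential clocks similar to those of [16], and it prefers large components when inactivating, as the standardized decoder [5] does.

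Section II gives the model. Section III proves the lower bounds and Section IV the matching construction. Section V evaluates (1), and Section VI concludes. Three lemmas are proved in the Appendix.

## II. Preliminaries

The outer code is a $k$-dimensional linear code $\mathcal C\subseteq\mathbb F_q^{h+p}$, of rate $k/(h+p)$. Its first $h$ coordinates, indexed by $[h]=\{1,\dots,h\}$, are called *variables*. The last $p$ are permanently inactive. The case $p=0$ is the model of [6].

Output symbols are independent. For each one, the encoder draws a degree $d$ from $\Omega=(\Omega_1,\dots,\Omega_h)$ and a uniform $d$-subset of $[h]$, called its *support*. The law of the support is denoted by $\mu$. The symbol is a combination of these $d$ variables with nonzero coefficients, plus a combination of the permanently inactive symbols. Section III assumes nothing more about the coefficients.

The receiver collects $m=k+\delta$ symbols, $\delta\ge0$, chosen independently of the encoder. We write $\mathsf P_{\mathsf F}$ for the probability that they do not determine the codeword.

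For $A\subseteq[h]$, let $\rho(A)$ be the dimension of the projection of $\mathcal C$ onto $A$ together with the last $p$ coordinates. Let $N(A)$ be the number of received supports contained in $A$. The *excess* of $A$ is
$$X(A)=N(A)-\rho(A).$$

Consider an ordering $v_1,\dots,v_h$ of the variables, with prefixes $A_j=\{v_1,\dots,v_j\}$. The variable $v_j$ is *resolved* if

(i) some received support contains $v_j$ and lies in $A_j$, or

(ii) $\rho(A_j)=\rho(A_{j-1})$.

Otherwise it is *inactive*. Let $I$ be $p$ plus the smallest number of inactive variables in any ordering. Every inactivation decoder makes at least $I$ inactivations, whatever its strategy and whatever parity checks it uses for $\mathcal C$.

Three facts will be needed. First, different steps of type (i) use different supports. Hence, in an ordering with $i$ inactive variables,
$$X(A_j)\ge-(p+i)\quad\text{for all }j. \tag{2}$$
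Second, the received symbols have rank at most $\rho(A)+m-N(A)$. Hence
$$X(A)>\delta\text{ for some }A\ \Longrightarrow\ \text{ML decoding fails}. \tag{3}$$
Third, a resolved variable stays resolved when more variables precede it. Moving $A$ to the front of an optimal ordering gives $k\le\rho(A)+I+m-N(A)$, that is,
$$I\ge X(A)-\delta. \tag{4}$$

A support $e$ is *released* by $A$ if $|e\setminus A|\le1$. An ordering is *adapted* if $v_{j+1}$ depends only on the supports released by $A_j$ and on independent randomness.

For $S\subseteq[h]$, the *$S$-ordering* takes at each step the smallest remaining variable that is in $S$ or would be resolved. If there is none, it *stalls* and takes the smallest remaining variable. For fixed $S$ it is adapted. Given a number $b$, call $S$ *successful* if $|S|\le b-p$ and its ordering never stalls. If $I\le b$, the inactive set of an optimal ordering is successful.

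## III. Lower Bounds on the Error Probability

Both proofs in this section concern a sequence of codes with $k\to\infty$ and $h=O(k)$, and numbers $b$ such that $s:=b+\delta=o(k)$ and $\Pr\{I\le b\}$ is bounded away from zero. Then $h\ge k-b$. After passing to a subsequence, $m/h\to\alpha\in(0,1]$ and $\Omega_d\to\omega_d$ for every $d$. Put
$$\omega(x)=\sum_d\omega_dx^d,\qquad\psi(x)=\omega(x)+(1-x)\omega'(x).$$
A set of size at most $xh$ releases a random support of size $d$ with probability at most $dx^{d-1}$. By dominated convergence, for $x<1$, a set of size $xh+o(h)$ contains a random support with probability $\omega(x)+o(1)$ and releases it with probability $\psi(x)+o(1)$.

"Typically" means with probability tending to one. Estimates with error $o(h)$ are derived in the *Poisson model*, where the supports form a Poisson process of intensity $m\mu$. For every tolerance $\eta h$, they fail with probability at most $e^{-ch}$, for some $c>0$. This follows from Lemma 1, or from the bounded differences inequality when one support has a bounded effect on the count.

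Such estimates survive conditioning on exactly $m$ supports, which costs a factor $O(\sqrt m)$. They also hold simultaneously for all the $e^{o(h)}$ sets $S$ of size at most $b$.

**Theorem 1.** *For every $R\in(0,1]$ there are $c>0$ and $k_0$ with the following property. Consider a Raptor code over any finite field, with $k\ge k_0$ and outer rate at least $R$. If $\mathsf P_{\mathsf F}\le\varepsilon$ at overhead $\delta$, where $e^{-k}\le\varepsilon\le1$, then*
$$\mathbb E[I]+\delta\ge c\sqrt{k\ln(e/\varepsilon)}.$$

*Proof.* Otherwise there is a sequence of codes for which $b=3\mathbb E[I]$ satisfies $s=o(\sqrt{k\ln(e/\varepsilon)})$. In particular $s=o(k)$ and $\Pr\{I\le b\}\ge2/3$. We shall alter a few supports so that some set acquires a large excess.

*Step 1: some bounded degree $d\ge2$ is frequent.* A prefix of length $\lfloor(1-R/2)h\rfloor$ has $\rho\ge k/2-1$. For a successful $S$, it therefore contains at least $k/2-o(k)$ supports, by (2). Lemma 1(a) gives $\psi(1-R/2)>0$, so $\omega\ne0$.

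If $\omega_1>0$, typically a positive fraction of the supports are repetitions. This is impossible when $I\le b$, because $k$ is at most $I$ plus the number of distinct supports. Thus $\omega_1=0$, and we may fix $d\ge2$ with $\omega_d>0$.

*Step 2: a set of excess at least $-b$.* Let $y_0=2^{-8(2+1/R)}$. The probability that some set of size at most $y_0h$ contains more than $m/8$ supports is at most $2^{h+m}y_0^{m/8}\le2^{-m}$. Since $\psi(0)=0$, we can fix $x>0$ with $x+\psi(x)<y_0$.

Let $A$ be the prefix of length $\lfloor xh\rfloor$ for the lexicographically first successful $S$. Form $A^+$ by adding all variables of the supports released by $A$. Each added variable brings a new support, so $X(A^+)\ge X(A)\ge-b$. By Lemma 1(a), typically $|A^+|\le y_0h$, and then $N(A^+)\le m/8$.

*Step 3: locating part of $A^+$.* Mark each symbol independently with probability $1/2$. Let $P$ be the set of variables lying in at least $L$ marked supports of size $d$. With $\theta=\alpha d\omega_d/2$, typically
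$$|P|=h\Pr\{\mathrm{Poi}(\theta)\ge L\}+o(h).$$

A variable outside $A^+$ lies only in supports not released by $A$. For fixed $S$, conditionally on the released supports, the unreleased ones form a Poisson process with unchanged intensity. So typically, for every $S$,
$$|P\setminus A^+|\le h\Pr\{\mathrm{Poi}(\theta(1-x^{d-1}))\ge L\}+o(h).$$
The ratio of these two Poisson tails tends to zero as $L\to\infty$. Fix $L$ so that typically $|P\setminus A^+|\le|P|/(4d)$. A uniform $d$-subset of $P$ then lies in $A^+$ with probability at least $3/4$.

*Step 4: change of measure.* Let $t\to\infty$ with $t=o(k)$. Replace each unmarked support, independently with probability $t/m$, by a uniform $d$-subset of $P$. Make no replacement if $|P|$ is less than half its typical size. Call the resulting law $\mathbb Q$.

On the typical events above, the mean number of supports gained inside $A^+$ is at least $(3/8-o(1))t$, and the mean number lost is at most $t/8$. Both variances are $O(t)$. Hence
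$$\mathbb Q\{X(A')\ge t/5-b\text{ for some }A'\}\ge2/3-o(1). \tag{5}$$

Given the marked symbols, the replacement law has density at most a constant $C$ with respect to $\mu$. The likelihood ratio $\mathcal L$ of $\mathbb Q$ to the original law therefore satisfies
$$\mathbb E[\mathcal L^2]\le(1+Ct^2/m^2)^m\le e^{Ct^2/m}. \tag{6}$$

Suppose $s=o(\sqrt k)$ along a subsequence. Choose $t=o(\sqrt k)$ with $t/(s+1)\to\infty$. By (6), the two laws are at total variation distance $o(1)$. By (4) and (5), $\mathbb Q\{I>b\}\ge2/3-o(1)$. This contradicts $\Pr\{I>b\}\le1/3$.

So $s/\sqrt k$ is bounded away from zero. Take $t=6s$. From (3), (5), (6) and the Cauchy–Schwarz inequality,
$$\mathsf P_{\mathsf F}\ge(4/9-o(1))\,e^{-36Cs^2/m}.$$
Thus $\ln(e/\varepsilon)=O(s^2/k)$, contrary to the choice of the sequence. ∎

The next theorem identifies the constant for high-rate outer codes. Its proof uses a more efficient change of measure and accounts more precisely for the deleted supports.

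**Theorem 2.** *Consider a sequence of Raptor codes with $k\to\infty$ and outer rate tending to one. Suppose that $\mathsf P_{\mathsf F}\le\varepsilon$ at overhead $\delta$, where $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(k)$. Then, for every fixed $\eta\in(0,1)$,*
$$\Pr\{I+\delta\le(1-\eta)s_0\}\to0 .$$
*In particular, $\mathbb E[I]+\delta\ge(1-o(1))s_0$.*

*Proof.* Otherwise, along a subsequence, $\Pr\{I\le b\}$ is bounded away from zero for $s=b+\delta=(1-\eta)s_0$. Here $s=o(k)$ and $s/\sqrt k\to\infty$. We shall prove
$$\ln\mathsf P_{\mathsf F}\ge-(1+o(1))\frac{s^2}{2\kappa^2k}, \tag{7}$$
which contradicts $\mathsf P_{\mathsf F}\le\varepsilon$. Put $r=h+p-k=o(h)$, and note that $\alpha=1$.

*Step 1: the degree distribution and the outer code.* An ordering has at most $r$ steps of type (ii). So for a successful $S$, all but $o(h)$ variables are resolved by (i). By Lemma 1(b), this has exponentially small probability unless $1-e^{-\omega'(x)}\ge x$ for every $x<1$. This is the usual condition $\omega'(x)\ge-\ln(1-x)$ of [3]. The right side has integral one over $[0,1]$, and the left side has integral at most one. Therefore
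$$\omega(x)=x+(1-x)\ln(1-x),\qquad\omega''(x)=\frac1{1-x},\qquad\psi(x)=x. \tag{8}$$

Fix $x\in(0,1)$. Let $A_j$ be the prefixes for the lexicographically first successful $S$, and let $A=A_{\lfloor xh\rfloor}$.

Call $v\in A$ *free* if $\rho(A\setminus\{v\})=\rho(A)-1$. The other variables of $A$ are those on which some dual codeword vanishing on $[h]\setminus A$ is nonzero. The dual code has dimension $r$, so this subcode is determined by the vanishing of at most $r$ coordinates. There are thus only $e^{o(h)}$ possible sets of non-free variables.

By Lemma 1(b), a fixed set of size proportional to $h$ lies in $A$ with exponentially small probability. Indeed, all but $o(h)$ of its members would need $E_v\le\omega'(x)+o(1)$. Hence typically all but $o(h)$ variables of $A$ are free.

*Step 2: a reference ordering.* Choose, in this order, a small $\xi>0$, a large $L$ and a small $\gamma\le\xi^2$. Put $y=x+\xi$. Constants in $O(\cdot)$ will depend only on $x$.

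Declare each symbol *spare* independently with probability $\gamma$. The *reference ordering* takes the smallest variable resolved by a non-spare support through (i), or the smallest remaining variable if there is none. Let $B$ be its prefix of length $\lfloor yh\rfloor$. Call $|e\setminus B|$ the *order* of a support $e$.

By Lemma 1(a) and (8), the first $j\le yh$ reference steps release $(1-\gamma)j+o(h)$ non-spare supports. Whenever some released non-spare support is not yet contained in the prefix, the next step absorbs at least one. So typically only $o(h)$ non-spare supports have order one. The numbers of spare supports of order zero and one are $\gamma\omega(y)h+o(h)$ and $\gamma(y-\omega(y))h+o(h)$.

We claim that typically
$$|A\setminus B|\le2\gamma h/\xi. \tag{9}$$
Condition on $B$ and on all supports of order at most one. The remaining supports form a Poisson process, to which each $S$-ordering is adapted. For $j\le xh$, put $u=|A_j\setminus B|/h$. Supports of order at least two that are released by $A_j$ are of two kinds.

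- Some have at least two variables in $A_j\setminus B$. Their intensity, even weighted by size, is at most $m\sum_d\Omega_dd^4u^2x^{d-3}=O(u^2h)$.
- The rest have one variable in $A_j\setminus B$, one outside $A_j\cup B$, and all others in $A_j\cap B$. Their intensity is at most $u(1-y)\omega''(x)h+o(h)\le(1-\xi)uh+o(h)$.

All but $o(h)$ variables of $A_j\setminus B$ are resolved by distinct supports of positive order. Lemma 1(a) therefore gives, uniformly in $j$,
$$u\le\gamma+(1-\xi)u+O(u^2)+o(1).$$
For small $\gamma$ this inequality fails at $u=2\gamma/\xi$. Since $u$ starts at zero and grows in steps of at most $1/h$, (9) follows.

Call a support *exceptional* if it lies in $A$ and either has order at least three, or is spare and has order two. By the same intensity bounds and Lemma 1(a), exceptional supports typically cover only $O(\gamma^2h/\xi^2)$ variables outside $B$.

*Step 3: supports that can be deleted at no cost.* Let $\Gamma$ be the multigraph on $[h]\setminus B$ with an edge $e\setminus B$ for each non-spare support $e$ of order two. Given $B$, it is a Poisson random graph of mean degree $(1-\gamma)(1-y)\omega''(y)+o(1)=1-\gamma+o(1)$.

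Let $\beta(L)$ be the probability that a branching process with $\mathrm{Poi}(1)$ offspring has more than $L$ individuals, so that $\beta(L)\to0$. Typically, all but a fraction $\beta(L)+o(1)$ of the vertices of $\Gamma$ lie in tree components of size at most $L$.

For a spare support $e$ of order one, let $W_e$ be the component containing its variable outside $B$. Call such a support $e\subseteq A$ *good* if

- $W_e$ is a tree of size at most $L$ that meets no other support of order one, and
- $W_e$ meets no exceptional support, and all variables of $W_e\cap A$ are free.

Given the non-spare supports, the outside variables of the spare supports of order one are independent and uniform. So the first condition fails for at most $(\beta(L)+O(L\gamma))\gamma h+o(h)$ of them. The others have disjoint components, so the second condition excludes only $O(\gamma^2h/\xi^2)$ more. By the choice of $L$ and $\gamma$, typically
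$$\#\{\text{spare supports in }A\text{ that are not good}\}\le(\omega(y)+\xi)\gamma h. \tag{10}$$

Let $e$ be good. The supports in $A$ that meet $W_e$ are $e$ itself and at most $|W_e\cap A|-1$ tree edges. Removing $W_e$ from $A$ lowers $\rho$ by exactly $|W_e\cap A|$, because free variables remain free in subsets. Consequently, removing $W_e$ for any collection of good supports does not decrease the excess.

*Step 4: replacing supports.* Let $J(e)$ be the first step at which the reference ordering releases $e$. For $e\sim\mu$, the law of $J(e)$ does not depend on the ordering. Put
$$f_j=\frac{(x-j/h)^+}{1-j/h},\qquad g_j=\frac{f_j}{\mathbb E_\mu[f_J]}.$$
By (8), $\mathbb E_\mu[f_J^{\,i}]\to M_i:=\int_0^x\big(\frac{x-u}{1-u}\big)^i\,du$ for $i=1,2$. With $1-x=e^{-\tau}$, integration gives
$$M_1=\omega(x),\qquad V:=M_2-M_1^2=e^{-2\tau}(2e^\tau-2-2\tau-\tau^2). \tag{11}$$

Let $t$ be a constant multiple of $s$. Replace each spare support, independently with probability $t/(\gamma m)$, by an independent sample from the law $g_{J(e)}\mu(e)$. Let $A'$ be obtained from $A$ by removing $W_e$ for every replaced good support $e$. Typically $|A\setminus A'|=o(h)$.

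In the original list, $X(A')\ge-b$ by (2) and Step 3. No replaced good support lies in $A'$. By (10), the deletions therefore typically cost at most $(M_1+O(\xi))t$.

Given $J=j\le xh$, a new support lies in the reference prefix of length $\lfloor xh\rfloor$ with probability $f_j+o(1)$, since its last variable is uniform among the $h-j$ remaining ones. It thus lies in $B$ with probability at least $M_2/M_1-o(1)$.

By (9), the supports that lie in $B$ but not in $A'$ have $\mu$-measure at most $\omega(x+\xi)-\omega(x-2\xi)+o(1)=O(\xi)$. Since $g$ is bounded, in the new list typically
$$X(A')\ge-b+\big(V/M_1-O(\xi)\big)t.$$
For a suitable $t=(1+O(\xi))sM_1/V$, this exceeds $\delta$.

Let $\mathbb Q$ be the joint law of the new list and the spare labels. Let $F$ be the event that some set has excess greater than $\delta$. We have shown that $\mathbb Q(F)$ is bounded away from zero.

*Step 5: the cost of the replacement.* For a labelled list $(e_1,\dots,e_m)$, put
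$$a_i=\frac tm\,(g_{J(e_i)}-1),\qquad\mathcal L=\prod_{i=1}^m(1+a_i).$$
The measure $\mathbb P'=\mathbb Q/\mathcal L$ gives this labelled list the mass
$$\prod_i\mu(e_i)\prod_{i\text{ non-spare}}\frac{1-\gamma}{1+a_i}\ \prod_{i\text{ spare}}\frac{\gamma+a_i}{1+a_i}.$$

For a fixed list, the last two products are the probability of the labels in the following experiment. Run the reference ordering, and when $e_i$ is first released, declare it spare with probability $(\gamma+a_i)/(1+a_i)$. At that moment $a_i$ is known, and the label has not been needed before. These products therefore sum to one over the labels. So under $\mathbb P'$ the list has its original law, and (3) gives
$$\mathsf P_{\mathsf F}\ge\mathbb P'(F)=\mathbb E_{\mathbb Q}[\mathbf 1_F/\mathcal L]. \tag{12}$$

Under $\mathbb P'$, given the first $j$ steps, the unreleased supports are independent. Each is released at the next step with a probability that depends only on $j$. Hence the $J(e_i)$ are independent, each distributed as $J$ under $\mu$.

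Under $\mathbb Q=\mathcal L\,\mathbb P'$ they remain independent, with laws tilted by $1+a_i$. It follows that $\ln\mathcal L$ has variance $O(t^2/m)$ and mean
$$(1+o(1))\frac{t^2V}{2mM_1^2}\longrightarrow\infty.$$
Chebyshev's inequality and (12) yield $\ln\mathsf P_{\mathsf F}\ge-(1+O(\xi))s^2/(2kV)$ for large $k$.

The maximizer in (1) satisfies $e^\tau=1+\tau+\tau^2$ and $\kappa=\tau e^{-\tau}$. For this $\tau$, (11) gives $V=\kappa^2$. Letting $\xi\to0$ proves (7). ∎

## IV. Case of Random Outer Codes with Permanent Inactivations

We now show that Theorem 2 is tight. The inner code uses the ideal soliton distribution of [2] without degree one,
$$\Omega_d=\frac{h}{(h-1)\,d(d-1)},\qquad2\le d\le h. \tag{13}$$
Its matrix is rank deficient, and the permanently inactive symbols absorb the deficiency. The main work is the tail bound on this deficiency in Lemma 3.

**Theorem 3.** *Fix $q$ and $\eta\in(0,1)$. Let $k\to\infty$, $\varepsilon\to0$, $\ln(1/\varepsilon)=k^{o(1)}$ and $0\le\delta\le s_0$. There are Raptor codes over $\mathbb F_q$, with permanently inactive symbols, outer rate tending to one and $O(\ln k)$ nonzero coefficients per output symbol on average, such that at overhead $\delta$*
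$$\mathsf P_{\mathsf F}\le(1+o(1))\frac{q^{-\delta}}{q-1}+o(\varepsilon).$$
*For large $k$, a polynomial-time inactivation decoder for these codes makes at most $(1+\eta)s_0-\delta$ inactivations on average.*

*Proof.* Put $\xi=\eta/4$, $h=m=k+\delta$ and $p=\lceil(1+3\xi)s_0\rceil-\delta$. Use the distribution (13).

Fix $K\ge1$ with $1+qe^{-K}\le q^{\xi/2}$, and let $\theta=8K(\ln k)/p$. In each output symbol, each of the last $p$ coefficients is independently uniform on $\mathbb F_q$ with probability $\theta$, and is zero otherwise. The mean number of nonzero coefficients is $O(\ln k)$.

Let $\mathbf G$ be the $m\times(h+p)$ matrix of the received symbols, and let $\mathbf G_0$ consist of its first $h$ columns. Write $\operatorname{null}$ for the dimension of the left kernel. By Lemma 3(a), the event
$$\mathcal A=\{\operatorname{null}\mathbf G_0\le(1+\xi)s_0\}$$
fails with probability at most $\varepsilon^{(1+\xi)^2-o(1)}=o(\varepsilon)$.

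Condition on $\mathbf G_0$, and assume $\mathcal A$. A left kernel vector of $\mathbf G_0$ of weight $l$ is also in the left kernel of $\mathbf G$ with probability $\pi_l^p$, where
$$\pi_l=\frac1q+\frac{q-1}{q}(1-\theta)^l.$$

If $\theta l\le K$, then $1-\pi_l\ge\theta l/(4K)$, so $\pi_l^p\le k^{-2l}$. There are at most $(mq)^l$ vectors of weight $l$, so these weights contribute $o(1)$ in total. If $\theta l>K$, then $\pi_l\le q^{-(1-\xi/2)}$. Since $p\le2s_0$, those weights contribute at most $q^{(1+\xi)s_0-(1-\xi/2)p}\le q^{\delta-\xi s_0}$. Thus
$$\mathbb E\big[q^{\operatorname{null}\mathbf G}\,\mathbf 1_{\mathcal A}\big]\le1+o(1)+q^{\delta-\xi s_0}. \tag{14}$$

Draw a uniform parity-check matrix with $p+\delta$ rows and $h+p$ columns, and let $\mathcal C$ be a $k$-dimensional subspace of its kernel. The right kernel of $\mathbf G$ has dimension $p+\operatorname{null}\mathbf G$. Take a union bound over its nonzero vectors up to scalar multiples, as in [6]. Given $\mathbf G$, the failure probability is then less than $q^{\operatorname{null}\mathbf G-\delta}/(q-1)$.

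Since $q^{-\xi s_0}=o(\varepsilon)$, (14) gives the claimed bound on average over the outer code, and hence for some outer code. Finally, Lemma 3(b) gives $p+O(\sqrt k)$ inactivations on average, and $\sqrt k=o(s_0)$. ∎

**Corollary 1.** *Fix $q$. Let $\varepsilon\to0$, $\ln(1/\varepsilon)=k^{o(1)}$ and $\delta\ge\log_q(2/\varepsilon)$. Among Raptor codes with outer rate tending to one, any number of permanently inactive symbols and $\mathsf P_{\mathsf F}\le\varepsilon$ at overhead $\delta$, the smallest attainable mean number of inactivations is*
$$(s_0-\delta)^++o(s_0).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 3 at overhead $\min\{\delta,\lfloor s_0\rfloor\}$, ignore any further symbols, and let $\eta$ tend to zero slowly. ∎

## V. Numerical Results

The maximum in (1) is attained at $\tau\approx1.7933$, and $s_0\approx0.4220\sqrt{k\ln(1/\varepsilon)}$. The table lists rounded values of $s_0$. They are the leading term of an asymptotic formula, and should not be read as finite-length guarantees.

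| $k$ | $\varepsilon=10^{-3}$ | $\varepsilon=10^{-6}$ | $\varepsilon=10^{-9}$ |
|---|---|---|---|
| 1024 | 35 | 50 | 61 |
| 8192 | 100 | 142 | 174 |
| 65536 | 284 | 402 | 492 |

To leading order, one symbol of overhead saves one inactivation. Squaring the target failure probability multiplies their sum by $\sqrt2$.

## VI. Conclusions

For outer rates bounded away from zero, no Raptor code combines $o(\sqrt k)$ overhead with $o(\sqrt k)$ inactivations on average. Each reduction of the failure probability raises this minimum cost. For outer rates tending to one, with permanently inactive symbols and in the range of Corollary 1, the trade-off has been determined to leading order.

Two questions remain open. One is whether the constant $\kappa$ can be attained with $p=0$. The other is the best constant for outer rates bounded away from one.

## Appendix

The first lemma is used in Section III, and the other two in Section IV.

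**Lemma 1.** *Let the supports form a Poisson process of intensity $\nu\le m\mu$, with $m\le2h$. Consider an adapted ordering, and fix $x<1$ and $\eta>0$.*

*(a) Let $0\le w(e)\le|e|$, and let $\mathcal R_j$ be the family of all sets released by $A_j$. Except with probability $2e^{-ch}$, where $c=c(x,\eta)>0$, the total weight of the supports in $\mathcal R_j$ is within $\eta h$ of $\int_{\mathcal R_j}w\,d\nu$ for all $j\le xh$.*

*(b) Let $\nu=m\mu$ and $\lambda_j=m\sum_d\Omega_d\binom{j}{d-1}/\binom hd$. There are independent $\mathrm{Exp}(1)$ variables $E_v$ such that every $v\in A_j$ resolved by (i) has $E_v\le\lambda_j$. In the setting of Section III, $\lambda_{\lfloor xh\rfloor}\to\alpha\omega'(x)$.*

*Proof.* Given the past, the supports in $\mathcal R_{j+1}\setminus\mathcal R_j$ form a Poisson process of intensity $\nu$. So if $W_j$ is the total released weight, then
$$\exp\Big(\theta W_j-\int_{\mathcal R_j}(e^{\theta w}-1)\,d\nu\Big)$$
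is a martingale of mean one. For $|\theta|$ small in terms of $x$,
$$\int_{\mathcal R_j}(e^{\theta w}-1-\theta w)\,d\nu\le\theta^2m\sum_d\Omega_d\,d^3e^{|\theta|d}x^{d-1}=O(\theta^2h).$$
The maximal inequality, applied with both signs of $\theta$, gives (a).

While $v\notin A_j$, the family $\{e:e\setminus A_j=\{v\}\}$ increases with $j$ and has intensity $\lambda_j$. These families are disjoint for different $v$. Their counts can therefore be read from independent unit-rate Poisson processes, one for each $v$, on $[0,\lambda_j]$. Taking $E_v$ to be the first point gives (b). The limit follows by dominated convergence. ∎

**Lemma 2.** *Let $E\sim\mathrm{Exp}(1)$, let $g:[0,\infty)\to[0,1]$ be measurable, and put $c_g=\mathbb E[E\,g(E)]\in[0,1]$. Then*
$$\operatorname{Var}\int_0^E(g(\tau)-c_g)\,d\tau\le\kappa^2.$$

*Proof.* We use the identity
$$\mathbb E[F(E)]=F(0)+\mathbb E[F'(E)], \tag{15}$$
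valid for locally absolutely continuous $F$ with polynomially bounded derivative.

Put $c=c_g$, $y(\tau)=\mathbb E[g(\tau+E)]$ and $U(\tau)=\int_0^\tau(y-c)$. Then $0\le y\le1$, $y'=y-g$ and $\mathbb E[y(E)]=c$. The integral in the statement equals $U'(0)+U(E)-U'(E)$. Applying (15) to $U$ and to $U^2$ shows that its variance is
$$V=\mathbb E[U'(E)^2]=\operatorname{Var}y(E).$$

The admissible $g$ form a weakly compact set in $L^2(e^{-\tau}d\tau)$. Weak convergence of $g$ gives bounded pointwise convergence of $y$. So $V$ has a maximizer, and we may assume that $g$ is one.

The derivative of $V$ in a direction $\tilde g$ is $2\mathbb E[\tilde g(E)U(E)]$. Hence, almost everywhere, $g=1$ where $U>0$ and $g=0$ where $U<0$. The function $H=(1-c)U^++cU^-$ therefore satisfies $H=(g-c)U$ and $H'=(g-c)U'$ almost everywhere. Also $U''=U'-(g-c)$.

Applying (15) to $UU'$ gives $\mathbb E[H(E)]=V$. The function $U'^2/2+H$ has derivative $U'^2$, so (15) gives $V/2+V=U'(0)^2/2+V$. Thus $V=U'(0)^2$.

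If $V=0$ we are done. Otherwise, replacing $g$ by $1-g$ if necessary, assume $U'(0)>0$. Let $\tau$ be the first positive zero of $U$. It exists, since otherwise $g=1$ almost everywhere and $V=0$.

On $[0,\tau]$ we have $1-y(t)=(1-y(0))e^t$, so $1-y(0)\le e^{-\tau}$. The equation $U(\tau)=0$ reads $(1-c)\tau=(1-y(0))(e^\tau-1)$. Therefore
$$U'(0)=(1-y(0))\Big(\frac{e^\tau-1}{\tau}-1\Big)\le\frac{1-(1+\tau)e^{-\tau}}{\tau}\le\kappa.\qquad∎$$

**Lemma 3.** *Let $\mathbf G_0$ be an $h\times h$ matrix over any field. Suppose that its rows have independent supports with degree distribution (13), and arbitrary nonzero entries on these supports.*

*(a) If $a\to\infty$ and $a=h^{o(1)}$, then*
$$\Pr\{\operatorname{null}\mathbf G_0>a\sqrt h\}\le\exp\Big(-(1-o(1))\frac{a^2}{2\kappa^2}\Big).$$

*(b) A randomized polynomial-time algorithm finds an ordering in which, on average, only $O(\sqrt h)$ variables are not resolved by (i).*

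*Proof.* Take instead $M\sim\mathrm{Poi}(h-1)$ rows. The nullity cannot decrease when rows are added, and $\Pr\{h\le M\le h+\sqrt h\}$ is bounded away from zero. For (a), it thus suffices to bound the probability that the nullity exceeds $a\sqrt h$ and $M$ lies in this range. Events of probability at most $\exp(-h^c)$, for some $c>0$, are negligible and will be discarded.

If an ordering resolves all but $I_0$ variables by (i), the matrix has a nonsingular triangular submatrix of size $h-I_0$. So
$$\operatorname{null}\mathbf G_0\le M-h+I_0. \tag{16}$$
We construct an ordering with small $I_0$ by removing variables one at a time.

*Step 1: the graph process.* When $n$ variables remain, call a support with exactly two remaining variables an *edge* between them. Each pair carries a Poisson number of edges, of mean
$$t_n=\frac1{h-1}\sum_{i=0}^{h-n}\binom{h-n}{i}\Big/\binom{h-2}{i}=\frac1{n-1}.$$
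We never inspect supports with three or more remaining variables. So after each removal, every remaining pair receives an independent Poisson number of new edges.

Give each variable $v$ an independent unit-rate Poisson process $\Pi_v$, with first point $E_v$. To *scan $u$ against $v$* is to reveal the edges between them that have not yet been revealed. Their number has mean $t_n-t'$, where $t'$ is the value of $t_n$ when the pair was last inspected, or zero if it never was. We generate this number by reading a further length $t_n-t'$ of $\Pi_v$.

Each remaining variable is *fresh*, *queued* or *parked*. Initially all are fresh. Put $L=\lfloor h^{0.01}\rfloor$. There are two operations.

- **Removal.** If the queue is nonempty, scan its first variable against all other remaining variables, and remove it. Its fresh neighbours join the queue. If a parked set contains a neighbour, the whole set joins the queue. It starts with that neighbour, and each later member is adjacent to an earlier one.
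- **Trial.** If the queue is empty, read the processes of all fresh variables simultaneously until a point appears. This point is not an edge; it only selects a root. Explore breadth first from the root, scanning each discovered variable against those still fresh. If the exploration ends with at most $L$ variables, park this connected set. If a scan brings their number above $L$, *accept* the trial: inactivate the root and queue all discovered variables in order of discovery.

Phase 1 ends when $n\le h^{0.9}$ or after $\lfloor h^{0.6}\rfloor$ trials. All parked sets are then queued, at the cost of one inactivation each. In Phase 2, every root is inactivated and queued immediately. Each variable that is not inactivated has an edge to an earlier variable, so it is resolved by (i).

All fresh processes have been read to a common length $\Lambda$, and $v$ is fresh exactly when $E_v>\Lambda$. Suppose that trial $j$ occurs with $n_j$ variables remaining and reads a length $\Delta_j$ to select its root. Multiplying $\Delta_j$ by the number of fresh variables gives an $\mathrm{Exp}(1)$ variable $Y_j$, independent of the past. Let $l_j$ be the size of the set parked by this trial, if any.

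Just after the root of trial $i$ is selected, with $n=n_i$, we have
$$\Lambda=\sum_{u=n}^{h-1}\frac1u+\sum_{j\le i}\Delta_j+\sum_{j\text{ still parked}}l_j\,t_{n_j}. \tag{17}$$
Indeed, each removed or parked variable has contributed to $\Lambda$ the value of $t_n$ at its latest scan.

Define the empirical process
$$D(\tau)=\#\{v:E_v>\tau\}-he^{-\tau}.$$
We may assume $\max_vE_v\le h^{0.1}$. By Bernstein's inequality on a grid of mesh $1/h$, we may also assume that, for all $\tau,\tau'\ge0$,
$$|D(\tau)|\le h^{0.0001}\big(1+\sqrt{he^{-\tau}}\big),\qquad|D(\tau)-D(\tau')|\le h^{0.0001}\big(1+\sqrt{h|\tau-\tau'|}\big). \tag{18}$$

*Step 2: a balance equation in Phase 1.* Put $\tau_j=\ln(h/n_j)$. At most $h^{0.61}$ variables are parked at any time, and we may assume $\sum_jY_j\le2h^{0.6}$ in this phase. At trial $i$, (17) then gives $\Lambda-\tau_i=O(h^{0.61}/n)=O(h^{-0.29})$.

The number of fresh variables is $he^{-\Lambda}+D(\Lambda)$. It is also $n-1$ minus the number of parked variables. Expand $he^{-\Lambda}=ne^{-(\Lambda-\tau_i)}$ to first order and use (17). With $z_j=n/n_j$, this gives
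$$\sum_{j\le i}\Big[z_jY_j-(1-z_j)\,l_j\mathbf 1\{j\text{ still parked}\}\Big]=D(\Lambda)+O(h^{0.32}). \tag{19}$$

We next estimate the terms on the left. During a trial, the number of variables discovered by one scan is binomial, and is within total variation distance $O(h^{-0.29})$ of $\mathrm{Poi}(1)$. A trial has at most $L$ scans. Up to total variation error $O(h^{-0.28})$, it therefore parks $l\le L$ variables with the Borel probability $\beta_l=e^{-l}l^{l-1}/l!$, and is accepted with probability
$$\beta=\sum_{l>L}\beta_l\asymp L^{-1/2}.$$

For a set parked by trial $j$, let $\zeta_j$ be the smallest distance, among its members, from the reading position at the end of the trial to the next point. Given the history and the earlier $\zeta$'s, it is exponential with rate $l_j$.

Suppose that the set stays parked until $n$ variables remain. Each of its processes is then read by a further length
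$$\sum_{u=n+1}^{n_j}(t_u-t_{n_j})+O(h^{-0.29})=\phi(\sigma)+O(h^{-0.29}),$$
where $\sigma=\ln(n_j/n)$ and $\phi(\sigma)=\sigma-1+e^{-\sigma}$. The error accounts for variables that were already parked at trial $j$. Thus the indicator in (19) lies between the indicators of $\zeta_j>\phi(\sigma)\pm Ch^{-0.29}$, for a constant $C$.

With either indicator, and for fixed $n$, the $j$th term of (19) has conditional mean $K(\sigma)+O(h^{-0.27})$, where
$$K(\sigma)=z-(1-z)\sum_{l\le L}l\beta_le^{-l\phi(\sigma)},\qquad z=e^{-\sigma}.$$
Truncate $Y_j$ at $h^{0.01}$, and apply Azuma's inequality with a union bound over $n$ and $i$. The total deviation from these means is $O(h^{0.33})$. Together with (18), this yields, for every trial $i$ of Phase 1,
$$\sum_{j\le i}K(\tau_i-\tau_j)=D(\tau_i)+O(h^{0.4}). \tag{20}$$

*Step 3: counting the inactivations.* For $0<z<1$, the numbers $\beta_le^{-l\phi(\sigma)}/z$ form the law of the total progeny of a $\mathrm{Poi}(z)$ branching process. Its mean is $1/(1-z)$. Hence, for $\sigma>0$,
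$$K(\sigma)=(1-z)\sum_{l>L}l\beta_le^{-l\phi(\sigma)}=z\,\frac{\sum_{l>L}l\beta_le^{-l\phi(\sigma)}}{\sum_{l\ge1}l\beta_le^{-l\phi(\sigma)}}.$$
The second form, with $K(0)=1$, shows that $K$ is nonnegative and nonincreasing. Since $\phi'=1-z$, the first form shows that, for $w=h^{-0.001}$,
$$\int_0^wK=\sum_{l>L}\beta_l\big(1-e^{-l\phi(w)}\big)=(1-o(1))\beta.$$

Given $\tau$, consider the sum of $K(\tau-\tau_j)$ over the Phase 1 trials with $\tau_j\in[\tau-w,\tau]$. By monotonicity, it is at most the left side of (20) for the last such trial.

Let $T(\tau')$ be the number of Phase 1 trials with $\tau_j\ge\tau'$. Integrating the last bound over $\tau'\le\tau\le0.1\ln h+1$ gives
$$(1-o(1))\,\beta\,T(\tau')\le\int_{\tau'}^{0.1\ln h+1}\ \sup_{(\tau-w)^+\le\sigma\le\tau}D(\sigma)^+\,d\tau+O(h^{0.41}). \tag{21}$$
By (18), $T(0)=O(h^{0.506})$ and $T(0.05\ln h)=O(h^{0.481})$. In particular, Phase 1 ends because $n\le h^{0.9}$.

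Inactivations have three sources.

- *Accepted trials.* By Azuma's inequality their number is $\beta T(0)+O(h^{0.33})$. By (18) and (21), this is at most $(1+o(1))\int_0^\infty D^++o(\sqrt h)$.
- *Sets still parked when Phase 1 ends.* At most $O(h^{0.481})$ of them have $\tau_j\ge0.05\ln h$. Any other needs $\zeta_j\ge0.05\ln h-2$, which has conditional probability $O(h^{-0.05})$. By Azuma's inequality there are $O(h^{0.46})$ of those.
- *Trials of Phase 2.* At most $h^{0.1}$ of them have $n<h^{0.1}$. At any other, put $\ell=\sum_{j\le i}\Delta_j$. By (17), $he^{-\Lambda}\le ne^{-\ell}$, while $n-1=he^{-\Lambda}+D(\Lambda)$. So (18) gives $\ell=O(h^{0.0001}/\sqrt n)$. Summing over dyadic ranges of $n$, these trials have $\sum_jY_j=\sum_jn_j\Delta_j=O(h^{0.451})$. As the $Y_j$ are independent exponentials, there are at most $h^{0.46}$ of them.

Altogether, the total number $T$ of trials is at most $h^{0.6}$, and
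$$I_0\le(1+o(1))\int_0^\infty D(\tau)^+d\tau+o(\sqrt h). \tag{22}$$

*Step 4: using the number of rows.* The total length read from the processes $\Pi_v$ is
$$\sum_{n=2}^h(n-1)t_n+\sum_jY_j=h-1+\sum_jY_j.$$
The number of points read is $M+T$, and the first point of every process is among them.

The pieces read beyond these first points, concatenated in the order of reading, form an initial segment of a unit-rate Poisson process. This segment has length $h-1+\sum_jY_j-\sum_vE_v$ and contains $M+T-h\le2h^{0.6}$ points. Outside a negligible event, these two numbers differ by at most $h^{0.4}$, and $|\sum_jY_j-T|\le h^{0.4}$. Therefore
$$\Big|\int_0^\infty D\Big|=\Big|\sum_vE_v-h\Big|=|M-h|+O(h^{0.4})\le2\sqrt h. \tag{23}$$

*Step 5: the tail bound.* With $g$ and $c_g$ as in Lemma 2, let
$$Z=\sup_g\int_0^{h^{0.1}}(g-c_g)\,D .$$
Taking $g=\mathbf 1\{D>0\}$ and using (16), (22) and (23), we obtain
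$$\operatorname{null}\mathbf G_0\le(1+o(1))Z+O(\sqrt h).$$
Moreover, $\mathbb E[Z]\le\int_0^\infty\sqrt{he^{-\tau}}\,d\tau=2\sqrt h$.

The variable $Z$ is the supremum of $\sum_vf_g(E_v)$, where $f_g(E)$ is the centred version of $\int_0^{\min\{E,h^{0.1}\}}(g-c_g)$. A countable dense family of $g$ suffices. We have $|f_g|\le2h^{0.1}$, and Lemma 2 gives $\operatorname{Var}f_g\le\kappa^2+o(1)$ uniformly in $g$.

Bousquet's inequality [17] applies to the supremum $Z$ of sums over $h$ independent, identically distributed samples, for a countable family of centred functions bounded by $B$ and of variance at most $\sigma^2$. It states that
$$\Pr\{Z\ge\mathbb E[Z]+u\}\le\exp\Big(-\frac{u^2}{2h\sigma^2+4B\,\mathbb E[Z]+2Bu/3}\Big).$$
For $u=(1-o(1))a\sqrt h$, the denominator is $(2\kappa^2+o(1))h$. This proves (a).

For (b), run Phase 2 from the start, which is random inactivation. Let $E^{[n]}$ be the $n$th largest of the $E_v$. By (17),
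$$\sum_{j:\,n_j\ge n}\Delta_j\le\max_{n'\ge n}\Big(E^{[n']}-\sum_{u=n'}^{h-1}\frac1u\Big)^+ .$$
The spacings $E^{[u]}-E^{[u+1]}$, with $E^{[h+1]}=0$, are independent exponentials of mean $1/u$. By Doob's inequality, the right side has mean $O(n^{-1/2})$. Wald's identity now gives
$$\mathbb E[T]=\mathbb E\sum_jn_j\Delta_j=\sum_{n=1}^hO(n^{-1/2})=O(\sqrt h).$$

With exactly $h$ rows, the algorithm draws $M$ itself. It ignores $h-M$ rows if $M\le h$, and adds $M-h$ fictitious random supports otherwise. Any variable resolved by a fictitious support is inactivated. This adds at most $\mathbb E[(M-h)^+]=O(\sqrt h)$ inactivations on average. ∎
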